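\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{On the Sparsest LDGM Layer of Capacity-Achieving LDGM-LDPC Codes Over BISOM Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An LDGM-LDPC code transmits sparse parities of a hidden LDPC codeword. This paper studies the least average degree $a^*(R_G)$ of an upper (LDGM) code of rate $R_G$ with which such a code can achieve the capacity $C\in(0,1)$ of a binary-input symmetric-output memoryless (BISOM) channel. The lower bounds hold for all matrices and all decoders. The matching codes have bounded graphical complexity and use maximum-likelihood decoding. Let $g=\E\tanh^2(L/2)$, where $L$ is the log-likelihood ratio of the channel. A stability condition at capacity is obtained: the fractions $\Omega_1$ and $\Omega_2$ of outputs of degree one and two must satisfy $R_G\ge\Omega_1+2g\Omega_2/(1+g)$. If $g=1/(d-1)$ for an integer $d\ge4$, then $a^*(R_G)=\max\{1+\frac{d}{d-2}(1-R_G),\,3-\frac d2R_G\}$ on an explicit interval that strictly contains $[2/d,1]$. For every channel, $a^*(R_G)$ is determined up to an additive error that vanishes as $R_G\downarrow C$. In that limit it grows like $C\log(R_G-C)/\log B$, where $B$ is the Bhattacharyya parameter.
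\end{abstract}
\begin{IEEEkeywords}
Capacity-achieving codes, graphical complexity, LDGM-LDPC codes, stability condition.
\end{IEEEkeywords}

\section{Introduction}

The number of edges in the factor-graph of a code sets the cost of one round of message-passing, so it is natural to ask how few edges suffice to reach channel capacity. If every variable node is transmitted, the number of edges per information bit must grow logarithmically in the inverse of the gap to capacity \cite{su}. Pfister, Sason and Urbanke \cite{psu} showed that punctured nodes remove this growth on the binary erasure channel (BEC). Lower bounds for randomly punctured codes were given there and in \cite{sw}. In a low-density generator-matrix/low-density parity-check (LDGM-LDPC) code, the whole codeword of a lower LDPC code is punctured, and only its image under an upper LDGM code is sent. Hsu and Anastasopoulos \cite{ha} proved that these codes achieve the capacity of any binary-input symmetric-output memoryless (BISOM) channel with bounded complexity under maximum-likelihood (ML) decoding. Their upper code has rate one and a sufficiently large degree. Finite degrees for the binary symmetric channel (BSC) were obtained in \cite{wm}, and an upper code of rate one and degree two was used on the BEC in \cite{ara}. Recently, Kasai \cite{kmap,ksc} proved capacity theorems at small fixed degrees for the dual family of MacKay-Neal codes.

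Raina and Spasojevi\'c \cite{rs} allowed the upper code to be irregular and to have an arbitrary rate $R_G\le1$. They punctured the lower codeword with probability $p$, bounded a weighted mean of the degrees of the two layers from below, and observed that the bound can stay finite as $p\to1$. At $p=1$, which is the LDGM-LDPC code itself, their bound on the rate reduces to Shannon's. This happens whenever every check contains a punctured bit \cite[Remark 1]{psu}. The effect of the parameter $R_G$ is therefore left undetermined. \emph{How sparse can an upper code of rate $R_G$ be, if some lower code is to bring it to capacity?}

This paper studies the infimum $a^*(R_G)$ of the average degree of such an upper code, and finds it at the two ends of the range $C<R_G\le1$. Let $g$ be the second moment of $\tanh(L/2)$, where $L$ is the log-likelihood ratio of the channel. For $g\le1/3$, it is shown that $a^*$ is linear near $R_G=1$, with a slope given by a percolation constant that depends only on $g$. If $1/g$ is also an integer, the constant is evaluated and a second linear piece is found. For example, on the BSC with crossover probability $1/4$, whose capacity is about $0.189$,
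\begin{equation*}
a^*(R_G)=\max\Bigl\{\frac{8-5R_G}{3},\,3-\frac{5R_G}{2}\Bigr\},\quad \frac{50}{141}\le R_G\le1 .
\end{equation*}
For every channel, $a^*$ is determined up to a vanishing additive error as $R_G\downarrow C$. Near rate one, the converse comes from a stability condition that holds for every code and every decoder. Its proof returns to the limit $p\to1$ of \cite{rs}: an upper code with too many outputs of degree two amplifies a vanishing fraction of revealed hidden bits into a loss of rate that does not vanish.

The closest earlier condition is due to Etesami and Shokrollahi \cite{es}. For Raptor ensembles that achieve capacity under belief propagation, they showed that the fraction of outputs of degree two must tend to $C/(2g)$. Their outputs choose inputs uniformly at random, whereas here the graph is arbitrary and the sharp constant is different. On the parity-check side, thresholds for the cycle codes of regular and of arbitrary graphs on the BSC were bounded in \cite{dz} and \cite{nvz}, and the stability of LDPC ensembles under optimal decoding was studied in \cite{lu}. The information-percolation bounds of \cite{pw,ab} compare a channel with the BEC of capacity $g$. Theorem \ref{perc} supplies a converse to that comparison, for the property considered here, on all graphs.

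Section \ref{prelims} fixes the notation. Section \ref{loss} reduces the question to a property of the upper code alone. The stability condition is derived in Section \ref{stab}, and $a^*$ is evaluated in Section \ref{degree}. Sections \ref{conclusion} and \ref{discussion} summarize the results and their limits. The longer proofs are in the appendix.

\section{Preliminaries}
\label{prelims}
Vectors are binary row vectors, random vectors are written in bold, and $|v|$ is the Hamming weight of $v$. Information is measured in bits, $\log$ has base $2$, and $h_2$ is the binary entropy function.

\subsection{Channel Parameters}
A BISOM channel of capacity $C\in(0,1)$ is fixed throughout. Let $Q$ be its output law under a uniform input. The output law under input $x$ has density $1+(-1)^x\tau$ with respect to $Q$, where $\tau=\tanh(L/2)$, and $\tau$ is symmetric under $Q$. With expectations taken under input $0$, define
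\begin{equation*}
g_k=\E\tau^{2k},\qquad g=g_1=\E\tau,\qquad B=\E e^{-L/2}.
\end{equation*}
Both $g$ and $B$ lie in $(0,1)$. The variable $\log(1+\tau)$ has mean $C$ and finite variance. If an input $X$ has $\E(-1)^X=\mu$, the divergence of the output from $Q$ is, by a Taylor expansion,
\begin{equation}
\label{phi}
\phi(\mu)=\frac1{\ln2}\sum_{k\ge1}\frac{g_k\,\mu^{2k}}{2k(2k-1)}\ \ge\ \frac{g\mu^2}{2}.
\end{equation}
In particular $C=\phi(1)\le g$, with equality only for the BEC.

\subsection{LDGM-LDPC Codes}
Let $G$ be an $n\times m$ binary matrix and let $H$ have $n$ columns. The LDGM-LDPC code is
\begin{equation*}
\mathcal C=\{\bX_1:\ \bX_1=\bX_2G,\ \ \bX_2H^T=0\}.
\end{equation*}
The $n$ \emph{hidden bits} $\bX_2$ are uniform on the lower code. The $m$ \emph{outputs} $\bX_1$ are transmitted, and $\bY$ is received. The rate of the upper code is $n/m$. The \emph{degree} of an output is the weight of its column in $G$, and $a_L$ is the average of these degrees.

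\begin{mydef}
A sequence of codes with $m\to\infty$ is \emph{capacity-achieving} if $\dim\mathcal C/m\to C$ and $H(\bX_1|\bY)=o(m)$. It has \emph{bounded complexity} if $G$ and $H$ have $O(m)$ ones. For $R_G\in(C,1]$, $a^*(R_G)$ is the infimum of $\limsup a_L$ over all capacity-achieving sequences with $\limsup n/m\le R_G$.
\end{mydef}

When $n=O(m)$, Fano's inequality gives the entropy condition as soon as some decoder has vanishing bit-error probability for $\bX_1$ or for $\bX_2$. The definition of $a^*$ does not require $H$ to be sparse.

\section{LDGM-LDPC Codes As Completions of a Lossless Upper Code}
\label{loss}
In this section, the lower code is eliminated from the problem. Let $\bU$ be uniform on $\mathrm{GF}(2)^n$ and let $\bU G$ be transmitted.

\begin{mydef}
The \emph{loss} of $G$ is
\begin{equation*}
\Lambda(G)=mC-I(\bU;\bY)=D(P_{\bY}\|Q^m).
\end{equation*}
A sequence of matrices is \emph{lossless} if $\Lambda(G)=o(m)$.
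\end{mydef}

A lossless sequence is a sequence of resolvability codes \cite{hv} under normalized divergence. The density of $P_{\bY}$ with respect to $Q^m$ is
\begin{equation}
\label{Z}
Z=2^{-n}\sum_{v}\prod_{j=1}^m\bigl(1+(-1)^{(vG)_j}\tau_j\bigr),\quad \tau_j=\tau(Y_j).
\end{equation}
By symmetry, the law of $Z$ is the same for every value of $\bU$. Hence $\Lambda(G)=\E\log Z$ may be computed with $\bU=0$, and then the $\tau_j$ are i.i.d.

Declare each column of $G$ \emph{open} independently with probability $s$. Let $\nu_s(G)$ be the expected \emph{nullity} of the open columns, that is, their number minus their rank. It is nondecreasing in $s$.

\begin{lem}
\label{basic}
\begin{enumerate}
\item[(a)] The upper codes of a capacity-achieving sequence are lossless.
\item[(b)] $\Lambda$ depends only on the row space, is additive over direct sums, and does not increase when columns are deleted.
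\item[(c)] Fix a set $S$ of hidden bits and an order of the columns. Let $\mu_j$ be the conditional mean of $(-1)^{(\bU G)_j}$ given $\bU_S$ and the earlier received symbols. Then
\begin{equation*}
\frac g2\sum_j\E\mu_j^2\le\Lambda(G)+|S|.
\end{equation*}
\item[(d)] $\Lambda(G)\le\nu_g(G)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The mutual information between the hidden bits and $\bY$ is concave in their law and invariant under its translations, so the uniform law maximizes it. Thus $\dim\mathcal C-H(\bX_1|\bY)\le mC-\Lambda(G)$ for every lower code.

(b) These properties follow from $\Lambda=D(P_{\bY}\|Q^m)$.

(c) By the chain rule,
\begin{equation*}
\sum_j\E\phi(\mu_j)=\E D(P_{\bY|\bU_S}\|Q^m)=\Lambda(G)+I(\bU_S;\bY).
\end{equation*}
Now apply \eqref{phi}.

(d) Replace the channel by the BEC of capacity $g$, one coordinate at a time. Put the coordinate being replaced last in the chain rule. Only its term changes, and by \eqref{phi} that term does not decrease, because each $g_k$ is replaced by $g\ge g_k$. On this BEC the loss equals $\nu_g(G)$.
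\end{proof}

Part (d) is an instance of the less-noisy comparison of Polyanskiy and Wu \cite{pw}. The next theorem is a converse to part (a). Let $A_N$ be the $N\times N$ matrix with outputs $u_1,\,u_1+u_2,\,\ldots,\,u_{N-1}+u_N$. Apart from its first column, it is a degree-two upper code of the kind used in \cite{ara}.

\begin{thm}
\label{complete}
Let $G'$ be a lossless sequence of $n'\times m'$ matrices with $n'=O(m')$. Fix $\kappa>0$ and let $G=G'\oplus A_{\lceil\kappa m'\rceil}$. There are matrices $H$ with $O(m)$ ones for which the LDGM-LDPC codes have rate tending to $C$ and vanishing block-error probability under ML decoding.
\end{thm}
The proof is given in Appendix \ref{appA}.

\begin{corr}
\label{reduce}
For $R_G\in(C,1]$, $a^*(R_G)$ is the infimum of $\limsup a_L$ over lossless sequences with $\limsup n/m\le R_G$. It is unchanged if the codes are required to have bounded complexity and vanishing ML block-error probability.
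\end{corr}
\begin{proof}
Call the lossless infimum $\ell(R_G)$. Lemma \ref{basic}(a) gives $\ell\le a^*$. The function $\ell$ is convex, as is seen by taking direct sums of suitably many copies of two matrices. It is finite by Lemma \ref{random} below, whose proof does not use this corollary. Hence it is continuous on $(C,1)$.

Attaching $A_{\lceil\kappa m'\rceil}$ adds at most $\kappa+o(1)$ to $n/m$ and at most $2\kappa+o(1)$ to $a_L$. For $R_G<1$, apply Theorem \ref{complete} to a nearly optimal lossless sequence for the rate $R_G-\kappa$, and let $\kappa\to0$. For $R_G=1$ the rate need not be lowered, because the attachment preserves $\limsup n/m\le1$.
\end{proof}

\section{Stability Condition at Capacity Under Any Decoder}
\label{stab}
In this section, the outputs of degree at most two are studied. A matrix with only such columns defines a multigraph $\Gamma$ on the hidden bits and one extra vertex $o$. A column of weight two joins its two bits, a column of weight one joins its bit to $o$, and a zero column is a loop. The incidence matrix of $\Gamma$ has the same row space as $G$, so it is used in place of $G$. The nullity of a set of edges is its cycle rank. Each vertex $u$ carries a uniform sign $\sigma_u$, and the edge $uv$ transmits $\sigma_u\sigma_v$.

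A statistic $T$ is called a \emph{$q$-estimate} of a product $\xi$ of signs if $\E[T|\sigma]=q\xi$ and $\E[T^2|\sigma]\le q$. For example, $\tau(Y_{uv})$ is a $g$-estimate of $\sigma_u\sigma_v$. The following rules are a form of the linear estimators of \cite{ekps}. In the first two, the statistics are independent given $\sigma$.
\begin{enumerate}
\item[(E1)] The product of a $q$-estimate of $\xi$ and a $q'$-estimate of $\xi'$ is a $qq'$-estimate of $\xi\xi'$.
\item[(E2)] If $T_i$ is a $q_i$-estimate of $\xi$ and $S=\sum q_i$, then $\sum T_i/(1+S)$ is an $S/(1+S)$-estimate of $\xi$. Indeed, $\sum T_i$ has second moment at most $S^2+S$.
\item[(E3)] If a $q$-estimate of $\xi$ is $\mathcal F$-measurable, then $\E[\E(\xi|\mathcal F)^2]\ge q$, by the Cauchy-Schwarz inequality.
\end{enumerate}

The first lemma removes short cycles. It is the usual argument that a parity-check of low weight costs rate \cite{su,sw}.

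\begin{lem}
\label{girth}
For every integer $r\ge1$, the girth of $\Gamma$ can be made larger than $2r$ by deleting at most $4rg^{-2r}\Lambda(G)$ edges.
\end{lem}
\begin{proof}
Take a maximal family of $J$ edge-disjoint cycles of length at most $2r$. Apply Lemma \ref{basic}(c) with $S=\emptyset$. By (E1) and (E3), the last edge of each cycle has $\E\mu_j^2\ge g^{2r-1}$. Hence $Jg^{2r}/2\le\Lambda(G)$. Delete the edges of these cycles.
\end{proof}

The second lemma reveals each vertex with a small probability $t$. This is the partially punctured code of \cite{rs} with $p=1-t$, except that the unpunctured hidden bits are seen without noise.

\begin{lem}
\label{messages}
Let $\Gamma$ have vertex set $V$ and girth larger than $2r$. Let $t=1/r$ and $0<s<g$. There are numbers $q_{uv}\in(0,1)$, one for each directed edge, such that
\begin{equation}
\label{fixed}
q_{uv}=\frac{S_{uv}}{1+S_{uv}},\qquad S_{uv}=t+s\sum_{w\sim u,\ w\ne v}q_{wu},
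\end{equation}
and
\begin{equation}
\label{small}
\sum_{\text{edges }uv}q_{uv}q_{vu}\le\frac{8\,(\Lambda(G)+t|V|)}{g-s}.
\end{equation}
\end{lem}
\begin{proof}
Write \eqref{fixed} as $q=F(q)$. The map $F$ is increasing and concave, and $F(0)=t/(1+t)$ in every coordinate. The iterates $q^{(i)}=F^i(0)$ increase to a fixed point $q$. If $q^{(i)}\ge(1-\delta)q$ with $\delta\in[0,1]$, then
\begin{equation*}
q^{(i+1)}\ge(1-\delta)q+\delta F(0)\ge\Bigl(1-\frac{\delta}{1+t}\Bigr)q .
\end{equation*}
Since $(1+t)^r\ge2$, it follows that $q^{(r)}\ge q/2$.

Reveal each vertex independently with probability $t$, and order the edges by independent uniform labels in $[0,1]$. Then $\sigma_u1\{u\text{ is revealed}\}$ is a $t$-estimate of $\sigma_u$, and $\tau(Y_{wu})1\{\text{the label of }wu\text{ is at most }s/g\}$ is an $s$-estimate of $\sigma_w\sigma_u$.

Fix an edge $uv$. By the girth assumption, the neighborhoods of radius $r-1$ of $u$ and $v$ in $\Gamma-uv$ are disjoint trees. Applying (E1) and (E2) from the leaves inward gives a $q^{(r)}_{uv}$-estimate of $\sigma_u$ and a $q^{(r)}_{vu}$-estimate of $\sigma_v$. Their product is an estimate of $\sigma_u\sigma_v$ by (E1). With probability $1-s/g$, independently of these estimates, the label of $uv$ exceeds $s/g$. In that case the estimates use only earlier edges. By (E3),
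\begin{equation*}
\E\mu_{uv}^2\ge(1-s/g)\,q_{uv}q_{vu}/4 .
\end{equation*}
Averaging Lemma \ref{basic}(c) over the labels and the revealed set gives \eqref{small}.
\end{proof}

\begin{thm}
\label{perc}
A sequence of matrices with column weights at most two is lossless if and only if $\nu_g(G)=o(m)$. In that case $\liminf n/m\ge2g/(1+g)$.
\end{thm}
The proof is given in Appendix \ref{appB}. No assumption is made on the girth or on the degrees of the hidden bits.

\begin{mydef}
$R_2=R_2(g)$ is the infimum of the limiting ratio of vertices to edges, over sequences of graphs with $m\to\infty$ edges and $\nu_g=o(m)$.
\end{mydef}
A diagonal argument shows that the infimum is attained. Theorem \ref{perc} and the example of paths give $2g/(1+g)\le R_2\le1$. In particular $R_2>C$. The stability condition can now be stated for arbitrary upper codes.

\begin{thm}
\label{stability}
Let $m_i$ be the number of outputs of degree $i$. Every lossless sequence, and hence every capacity-achieving sequence, satisfies
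\begin{equation}
\label{stabeq}
m_0=o(m),\qquad n\ge m_1+R_2\,m_2-o(m).
\end{equation}
Thus, if $n/m\to R_G$ and $m_i/m\to\Omega_i$, then
\begin{equation*}
R_G\ \ge\ \Omega_1+R_2\Omega_2\ \ge\ \Omega_1+\frac{2g}{1+g}\,\Omega_2 .
\end{equation*}
\end{thm}
\begin{proof}
Keep only the columns of weight at most two. The resulting graph has loss $o(m)$. It also has $\nu_g=o(m)$: this follows from Theorem \ref{perc} along subsequences where it has $\Theta(m)$ edges, and is trivial where it has $o(m)$ edges. By Lemma \ref{girth}, with $r\to\infty$ slowly, deleting $o(m)$ edges makes the girth larger than $2r$. All loops are deleted, so $m_0=o(m)$.

The ball of radius $r-1$ around $o$ is now a tree. For some $i\in\{1,\ldots,r-1\}$, at most $m/(r-1)$ edges join distance $i$ from $o$ to distance $i+1$. Delete them. The component of $o$ becomes a tree with $e_1\ge m_1-o(m)$ edges and exactly $e_1$ hidden bits. The rest of the graph has $e_2=m_1+m_2-e_1-o(m)$ edges and $\nu_g=o(m)$. By the definition of $R_2$, again applied along subsequences, it has at least $R_2e_2-o(m)$ vertices. Hence $n\ge e_1+R_2e_2-o(m)$, and \eqref{stabeq} follows from $R_2\le1$.
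\end{proof}

\begin{rem}
By Theorems \ref{complete}--\ref{stability}, upper codes with all degrees at most two achieve capacity with bounded complexity when $R_2<R_G\le1$. They cannot achieve it with any lower code when $R_G<R_2$. In particular, the constant $R_2$ in \eqref{stabeq} is the best possible.
\end{rem}

\section{The Least Average Degree of the Upper Code}
\label{degree}
In this section, $a^*$ is evaluated, first for large $R_G$ and then for $R_G$ close to $C$.

\subsection{Upper Codes of Large Rate}
For an integer $d\ge3$, define
\begin{equation*}
\beta_d=\frac{(d-2)(d-1)^2}{2d^2},\qquad R_3(d)=\Bigl(\frac d2+\frac{\beta_d}{3}\Bigr)^{-1}.
\end{equation*}
Note that $1/(d-1)<R_3(d)<2/d$.

\begin{lem}
\label{peel}
Let $g\le1/(d-1)$ and $0\le\beta\le\beta_d$. Take $d$-regular graphs on $n$ vertices with girth tending to infinity (these exist by \cite{erdos}). Append to the incidence matrix $\lfloor\beta n/3\rfloor$ independent uniform columns of weight three. Then $\E\nu_g(G)=o(n)$.
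\end{lem}
\begin{proof}
By monotonicity, assume $g=1/(d-1)$, so that $\beta_d\,g(1+g)^2=(1-g)/2$. Repeatedly remove an open column that is the only remaining open column at one of its bits. This preserves the nullity, which is therefore at most the number of surviving columns.

This procedure is erasure decoding with $G$ as the parity-check matrix, and it is analyzed by density evolution \cite{ru}. A neighborhood of fixed depth converges to a tree in which each bit has $d$ edges and a Poisson$(\beta)$ number of further triples. After $l$ rounds of message-passing, an open edge survives with probability $y_l^2+o(1)$ and an open triple with probability $z_l^3+o(1)$, where $y_0=z_0=1$ and
\begin{align*}
1-y_{l+1}&=(1-gy_l)^{d-1}e^{-\beta gz_l^2},\\
1-z_{l+1}&=(1-gy_l)^{d}e^{-\beta gz_l^2}.
\end{align*}
The sequence decreases to a fixed point $(y,z)$ with $y<1$. There $1-z=(1-y)(1-gy)$, so $z\le(1+g)y$. If $y>0$, taking logarithms in the first equation gives
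\begin{equation*}
\beta gz^2=\sum_{k\ge2}\frac{(1-g^{k-1})y^k}{k}>\frac{1-g}{2}\,y^2\ge\beta gz^2,
\end{equation*}
which is impossible. Hence $y=z=0$.
\end{proof}

The case $\beta=0$ and Theorem \ref{perc} give, for $g\le1/2$,
\begin{equation}
\label{R2}
\frac{2}{1+1/g}\le R_2(g)\le\frac{2}{1+\lfloor1/g\rfloor}.
\end{equation}

\begin{thm}
\label{exact}
Let $g\le1/3$. For every $R_G\in(C,1]$,
\begin{equation}
\label{twolines}
a^*(R_G)\ge\max\Bigl\{1+\frac{1-R_G}{1-R_2},\ 3-\frac{R_G}{R_2}\Bigr\},
\end{equation}
and equality holds for $R_2\le R_G\le1$. If $g=1/(d-1)$ for an integer $d\ge4$, then for $R_3(d)\le R_G\le1$,
\begin{equation*}
a^*(R_G)=\max\Bigl\{1+\frac{d(1-R_G)}{d-2},\ 3-\frac{dR_G}{2}\Bigr\}.
\end{equation*}
\end{thm}
\begin{proof}
By \eqref{R2}, $R_2\le1/2$. Let $m_+$ be the number of outputs of degree at least three. Up to terms $o(m)$, \eqref{stabeq} gives
\begin{align*}
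m-n&\le(1-R_2)m_2+m_+\\
&\le(1-R_2)(m_2+2m_+)\le(1-R_2)(a_L-1)m,
\end{align*}
and also
\begin{equation*}
(3-a_L)m\le2m_1+m_2\le\frac{m_1+R_2m_2}{R_2}\le\frac{n}{R_2}.
\end{equation*}
This proves \eqref{twolines}.

For equality it suffices, by Corollary \ref{reduce}, to exhibit lossless sequences. Take graphs attaining $R_2$, which are lossless by Lemma \ref{basic}(d). Form their direct sums with identity matrices so that the graph supplies a fraction $\theta\in[0,1]$ of the outputs. The rate tends to $1-\theta(1-R_2)$ and $a_L\to1+\theta$. This attains the first expression in \eqref{twolines} on $[R_2,1]$.

If $g=1/(d-1)$, then $R_2=2/d$ by \eqref{R2}. Lemmas \ref{peel} and \ref{basic}(d) give lossless sequences with $R_G=(d/2+\beta/3)^{-1}$ and $a_L\to(d+\beta)R_G=3-dR_G/2$. As $\beta$ ranges over $[0,\beta_d]$, these rates cover $[R_3(d),2/d]$.
\end{proof}

\begin{rem}
These codes are not universal. Let $C=1/(d-1)$. A $d$-regular graph of growing girth is lossless on the BEC of capacity $C$. Every other channel of that capacity has $g>C$, so the graph is not lossless there, by Theorem \ref{perc}. On such a channel, no lower code and no decoder brings it to capacity.
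\end{rem}

\subsection{Upper Codes of Rate Close to Capacity}
Let $\cE(d)$ be the conditional entropy of a uniform bit given $d$ independent observations of it through the channel. Extend $\cE$ to $[0,\infty)$ by linear interpolation. It is known that $\cE(d)^{1/d}\to B$ as $d\to\infty$ \cite[Proposition 12]{kymp}. For integer $d$, the difference $\cE(d)-\cE(d+1)=C-I(Y_{d+1};Y_1,\ldots,Y_d)$ is nonincreasing. Thus $\cE$ is convex and decreases strictly from $1$ to $0$.

\begin{lem}
\label{random}
There is a constant $d_0$, depending only on the channel, with the following property. If $R_G\in(C,1]$ and a real number $\bar d\ge d_0$ satisfy
\begin{equation}
\label{room}
1-\frac{C}{R_G}\ge\cE(\bar d)+B^{1.4\lfloor\bar d\rfloor},
\end{equation}
then there is a lossless sequence with $n/m\to R_G$ and $\limsup a_L\le R_G\bar d$.
\end{lem}
The proof is given in Appendix \ref{appC}. The lemma shows that the familiar genie-aided bound for LDGM codes is asymptotically the only obstruction at this end of the range.

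\begin{thm}
\label{nearC}
Let $R_G\in(C,1]$ and $x=1-C/R_G$. Then $a^*(R_G)\ge R_G\,\cE^{-1}(x)$. If $x$ is smaller than a positive constant that depends only on the channel, then also
\begin{equation*}
a^*(R_G)\le R_G\bigl(\cE^{-1}(x)+x^{1/3}\bigr).
\end{equation*}
In particular, $a^*(R_G)\sim C\log(R_G-C)/\log B$ as $R_G\downarrow C$.
\end{thm}
\begin{proof}
Consider a lossless sequence, and add zero rows so that $n/m\to R_G$. Let $d_i$ be the weight of row $i$. Given the other hidden bits, $U_i$ is observed $d_i$ times. By the chain rule and convexity,
\begin{equation*}
n-mC+\Lambda(G)=H(\bU|\bY)\ge\sum_i\cE(d_i)\ge n\,\cE\Bigl(\frac{ma_L}{n}\Bigr).
\end{equation*}
This gives the lower bound.

For the upper bound, let $y=\cE^{-1}(x)$ and $\bar d=y+x^{1/3}$. As $x\to0$, $x=B^{y(1+o(1))}$. By convexity, the slope of $\cE$ on $[y,y+1]$ has magnitude at least
\begin{equation*}
\frac{\cE(y+1)-\cE(2y+1)}{y}=x^{1+o(1)}.
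\end{equation*}
Hence $x-\cE(\bar d)\ge x^{4/3+o(1)}$, while $B^{1.4\lfloor\bar d\rfloor}=x^{1.4+o(1)}$. So \eqref{room} holds for small $x$, and Corollary \ref{reduce} applies.
\end{proof}

\section{Conclusion}
\label{conclusion}
A capacity-achieving LDGM-LDPC code obeys decoder-independent degree constraints even though every check contains a punctured bit. Its upper code must be lossless. Conversely, any lossless upper code of bounded rate, extended by a short degree-two block, is brought to capacity by a sparse lower code. For $g\le1/3$ and $R_G\ge R_2(g)$, the least average degree depends on the channel only through $g$. For $R_G$ close to $C$, its growth is set by the Bhattacharyya parameter.

\section{Discussion}
\label{discussion}
The constructions use ML decoding, and no claim is made about message-passing. The number of ones per bit in $H$ does not depend on the gap to capacity, but the bound on it grows as $a_L$ approaches $a^*$. Three quantities are bounded here but not determined: $a^*$ between the ranges of Theorems \ref{exact} and \ref{nearC}, $a^*$ just below $R_G=1$ when $g>1/3$, and $R_2(g)$ when $1/g$ is not an integer.

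\appendices
\section{Proof of Theorem \ref{complete}}
\label{appA}
Let $N=\lceil\kappa m'\rceil$. Since $A_N$ is invertible, $\Lambda(A_N)=0$ and $\Lambda(G)=o(m)$. From $n'\ge m'C-\Lambda(G')$ it follows that $n-mC\ge(1-C)N-o(m)$. Hence there is a constant $\eta\in(0,1)$ with $N\ge\eta n$ and $n-mC\ge\eta n$ for large $m$. Choose $\lambda=o(m)$ with $\lambda/(\sqrt m+\Lambda(G))\to\infty$. The lower code will have
\begin{equation*}
c_H=\lceil n-mC+3\lambda\rceil
\end{equation*}
checks, so $\eta n\le c_H\le n$ for large $m$. Below, $K$ is an integer that is sufficiently large in terms of $\eta$ and $g$.

\emph{The matrix $H$.} Let $H=H_0+H_1$. The matrix $H_0$ is fixed, has at most $8$ ones per column, and satisfies
\begin{equation}
\label{expand}
|vH_0^T|\ge4|v|\quad\text{whenever }|v|\le2^{-18}\eta^2n .
\end{equation}
To see that it exists, let each column be the sum of $8$ independent uniform unit vectors. For $|v|=k$, \eqref{expand} can fail only if at least $2k$ of the $8k$ choices repeat an earlier one. The probability that this happens for some $v$ of weight $k$ is at most
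\begin{equation*}
(3n/k)^k\,2^{8k}\,(8k/\eta n)^{2k}\le3^{-k}
\end{equation*}
in the stated range, and $\sum_{k\ge1}3^{-k}<1$.

The rows of $H_1$ are i.i.d., and each is a sum of $K+2$ independent terms. Two of the terms are uniform unit vectors on the $N$ bits of $A_N$. Each of the other $K$ terms is zero with probability $1/2$, and is otherwise a uniform unit vector on all $n$ bits. Thus $H$ has at most $(K+10)n$ ones.

Let $v$ have weight $k=\omega n$, and let $\zeta(v)$ be the average of $(-1)^{v_i}$ over the bits of $A_N$. A row of $H_1$ is orthogonal to $v$ with probability $(1+b)/2$, where $b=\zeta(v)^2(1-\omega)^K\in[0,1]$. With $l=|vH_0^T|$,
\begin{equation}
\label{Pv}
P_v:=\Pr(vH^T=0)=\Bigl(\frac{1-b}{2}\Bigr)^{l}\Bigl(\frac{1+b}{2}\Bigr)^{c_H-l}.
\end{equation}

\emph{Light words.} Suppose $0<\omega\le K^{-3/2}$. Then $1-b\le4\omega/\eta+K\omega\le2K\omega$, so \eqref{expand} and \eqref{Pv} give $P_v\le(K\omega)^{4k}$. The expected number of lower codewords of weight $k$ is at most $(3K^4\omega^3)^k$. This is at most $2^{-k}$, and it tends to zero for each fixed $k$. Its sum over this range is therefore $o(1)$.

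Suppose $K^{-3/2}<\omega\le K^{-1/2}$. Then $1-b\ge1-e^{-K\omega}\ge\omega\sqrt K/2$, so $P_v\le e^{-\eta k\sqrt K/4}$. There are at most $(3/\omega)^k\le K^{2k}$ words of weight $k$, and the sum is again $o(1)$. With probability $1-o(1)$, the lower code thus has no nonzero word with $\omega\le K^{-1/2}$.

\emph{Heavy words.} By linearity and symmetry, assume $\bX_2=0$. Let $\pi(v)$ be the term of $v$ in \eqref{Z}, including the factor $2^{-n}$, divided by $Z$. This is a probability distribution, and it is independent of $H$. Counting ties as errors, ML decoding fails only if some nonzero lower codeword has $\pi(v)\ge\pi(0)$.

The negative part of $\log Z$ has mean $\E_{Q^m}[Z(\log Z)_-]\le1$. Markov's inequality therefore gives $\Pr(\log Z>\lambda)\le(\Lambda(G)+1)/\lambda=o(1)$. By Chebyshev's inequality, $\sum_j\log(1+\tau_j)\ge mC-\lambda$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
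\begin{equation}
\label{typical}
\pi(0)\ge2^{-n+mC-2\lambda}\ge2^{\lambda-c_H}.
\end{equation}
For $\omega>K^{-1/2}$, \eqref{Pv} gives $P_v\le2^{-c_H}\exp(n\zeta(v)^2e^{-\sqrt K})$. The probability that \eqref{typical} holds and such a word causes an error is thus at most
\begin{equation}
\label{heavy}
2^{-\lambda}\,\E\sum_v\pi(v)\exp\bigl(n\zeta(v)^2e^{-\sqrt K}\bigr).
\end{equation}

The distribution $\pi$ is a product over the two blocks of $G$. Under $\pi$, the outputs of $A_N$, written as signs, are independent with means $\tau_j$. After averaging over $\tau$ they are i.i.d.\ with mean $g$. The signs $\xi_i=(-1)^{v_i}$ of this block are their partial products, with $\xi_0=1$. Therefore $M=\sum_{i=1}^N(\xi_i-g\xi_{i-1})$ is a sum of martingale differences bounded by $2$, and $|M-(1-g)N\zeta|\le2$. Azuma's inequality gives $\Pr(|M|\ge y)\le2e^{-y^2/8N}$, and so $\E e^{M^2/16N}\le3$. If $e^{-\sqrt K}\le\eta(1-g)^2/32$, then
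\begin{equation*}
n\zeta^2e^{-\sqrt K}\le\frac{M^2+4}{16N}.
\end{equation*}
Hence \eqref{heavy} is at most $4\cdot2^{-\lambda}$.

Some choice of $H_1$ therefore has error probability $o(1)$. Since ties were counted as errors, $G$ is injective on its lower code, and $\dim\mathcal C\ge n-c_H=mC-o(m)$. Fano's inequality gives $\dim\mathcal C\le mC+o(m)$. \hfill$\square$

\section{Proof of Theorem \ref{perc}}
\label{appB}
If $\nu_g=o(m)$, the sequence is lossless by Lemma \ref{basic}(d). Conversely, let it be lossless. By Lemma \ref{girth}, with $r\to\infty$ slowly, deleting $o(m)$ edges makes the girth larger than $2r$. This changes $\nu_g$ by $o(m)$ and does not increase the loss. Delete the isolated vertices, so that $|V|\le\min\{2m,n+1\}$. Fix $s\in(0,g)$. Lemma \ref{messages} gives a solution of \eqref{fixed} with
\begin{equation}
\label{om}
\sum_{\text{edges }uv}q_{uv}q_{vu}=o(m).
\end{equation}

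\emph{The nullity.} This step is a simple form of Lyons' comparison of percolation with conductance on trees \cite{lyons}. Fix $K\ge1$. Open each edge with probability $s_0=sK/(K+1)$, and mark each vertex with probability $t=1/r$. Let $x^{(i)}_{uv}$ be the probability that an open path in $\Gamma-uv$ with at most $i$ vertices joins $u$ to a marked vertex, so $x^{(0)}_{uv}=0$. Then $x^{(i)}_{uv}\le(K+1)q_{uv}$ for all $i$, since by induction
\begin{align*}
x^{(i+1)}_{uv}&\le\min\Bigl\{1,\ t+s_0\sum_{w\sim u,\,w\ne v}x^{(i)}_{wu}\Bigr\}\\
&\le\min\{1,KS_{uv}\}\le(K+1)q_{uv}.
\end{align*}
A given path with $r$ vertices contains a mark with probability at least $1/2$. So $u$ starts an open path with $r$ vertices in $\Gamma-uv$ with probability at most $2(K+1)q_{uv}$.

If $uv$ lies on an open cycle, both $u$ and $v$ start such paths. These two events depend on disjoint trees and are independent. The cycle rank is at most the number of edges that lie on cycles. Hence
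\begin{equation*}
\nu_{s_0}\le4(K+1)^2\sum q_{uv}q_{vu}=o(m).
\end{equation*}
Since $\nu_g\le\nu_{s_0}+(g-s_0)m$, letting $s\uparrow g$ and $K\to\infty$ proves $\nu_g=o(m)$.

\emph{The rate.} This step is in the spirit of the Moore bound for irregular graphs \cite{ahl}. Let each vertex $u$ give to its edge $uv$ the share
\begin{equation*}
\frac{sq_{vu}}{t+s\sum_{w\sim u}q_{wu}}=\frac{sq_{vu}}{S_{uv}+sq_{vu}}.
\end{equation*}
A vertex gives away at most $1$ in total. With $a=q_{uv}$ and $b=q_{vu}$, the edge $uv$ receives
\begin{equation*}
f(a,b)=\frac{sb}{\frac{a}{1-a}+sb}+\frac{sa}{\frac{b}{1-b}+sa}.
\end{equation*}
Fix $0<\delta\le(1-s)/4$. By \eqref{om}, all but $o(m)$ edges have $ab\le\delta^3$. Consider such an edge, and assume $a\ge b$.

If $a>\delta$, then $b/(1-b)\le2\delta^2\le2\delta a$. The second term of $f$ is then at least $s/(s+2\delta)\ge2s/(1+s)$. If $a\le\delta$, the Cauchy-Schwarz inequality gives
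\begin{align*}
\frac{f(a,b)}{1-\delta}&\ge\frac{sb}{a+sb}+\frac{sa}{b+sa}\\
&\ge\frac{s(a+b)^2}{s(a+b)^2+2(1-s)ab}\ge\frac{2s}{1+s}.
\end{align*}
Summing over the edges, $n+1\ge(1-\delta)\frac{2s}{1+s}m-o(m)$. Let $\delta\to0$ and then $s\uparrow g$. \hfill$\square$

\section{Proof of Lemma \ref{random}}
\label{appC}
Let $d=\lfloor\bar d\rfloor$ and $m=\lceil n/R_G\rceil$. Throughout, $d$ is sufficiently large in terms of the channel, and $n\to\infty$ with $\bar d$ fixed.

Give each hidden bit $d$ or $d+1$ sockets, so that the total $T=\bar dn+O(1)$ has the parity of $m$. Let $a$ be the largest odd integer not exceeding $T/m$. Give output $j$ a number $a_j\in\{a,a+2\}$ of sockets, again with total $T$. Note that $n\le m\le2n/C$ and $Cd/2\le a\le d+1$. Match the sockets uniformly at random, and let $G$ be the incidence matrix modulo two. Then $a_L\le T/m\to R_G\bar d$.

Identify a word $v$ with its support. Let $\omega$ be the fraction of the sockets that belong to $v$, and let $b=1-2\omega$. The output sockets matched to $v$ form an i.i.d.\ Bernoulli$(\omega)$ set conditioned on having size $\omega T$. That event has probability at least $1/(T+1)$. Hence, for $|y|\le1$,
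\begin{equation}
\label{socket}
\E_G\prod_j\bigl(1+(-1)^{(vG)_j}y\bigr)\le(T+1)\prod_j(1+y\,b^{a_j}).
\end{equation}

Let $c=2^{-20}$ and $c'=(1-B)(1-e^{-cC})/2$. Fix $\omega_1\in(0,1/4)$ with $h_2(2\omega_1)\le c'/2$. Call $v$ \emph{near} if $\omega\le c/d$, \emph{middle} if $c/d<\omega\le\omega_1$, and \emph{far} otherwise. Compute \eqref{Z} with $\bU=0$, and write $Z=Z_0+Z_1$, where $Z_1$ collects the far words. With $w(v)=\prod_{j:(vG)_j=1}e^{-L_j}$,
\begin{equation*}
Z_0=2^{-n}\prod_j(1+\tau_j)\sum_{v\text{ not far}}w(v).
\end{equation*}
For fixed $G$, $\E\sqrt{w(v)}=B^{|vG|}$ and $\E w(v)\le1$.

\emph{Far words.} Average over $\tau$ and apply \eqref{socket} with $y=g$. If $b\le0$, the product on the right is at most $1$, because the $a_j$ are odd. If $0<b<1-2\omega_1$, it is at most $e^{mb^a}\le e^{nb^2/8}$. By Hoeffding's inequality, the fraction of words with a given value $b>0$ is at most $e^{-nb^2/8}$. Since $b$ takes at most $T+1$ values, $\E Z_1=O(n^2)$.

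\emph{Middle words.} Here $0<b^{a_j}\le e^{-cC}$. Applying \eqref{socket} with $y=(1-B)/(1+B)$ and dividing by $(1+y)^m$ gives
\begin{equation*}
\E_GB^{|vG|}\le(T+1)(1-c')^m\le(T+1)e^{-c'n}.
\end{equation*}
A middle word has weight at most $2\omega_1n$, so there are at most $2^{c'n/2}$ of them. Thus $\E\sum_{\text{middle}}\sqrt{w(v)}=o(1)$.

\emph{Near words.} With probability $1-o(1)$,
\begin{equation}
\label{nearexp}
|vG|\ge\tfrac34d|v|\quad\text{for every near }v .
\end{equation}
To prove this, match the sockets of a near word of weight $k$ one at a time. Each lands on an output that was already hit with conditional probability at most $4dk/n$. If \eqref{nearexp} fails, at least $dk/8$ sockets do so. Put $u=2^{18}dk/n$, which is at most $1/2$ because $k\le2cn/d$. The probability of a failure at weight $k$ is at most
\begin{equation*}
\Bigl(\frac{3n}{k}\Bigr)^k2^{2dk}\Bigl(\frac{4dk}{n}\Bigr)^{dk/8}=\bigl(3\cdot2^{18}d\,u^{d/8-1}\bigr)^k\le u^k .
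\end{equation*}
The sum over $k$ is $o(1)$ by dominated convergence. The same exposure with $k=1$ shows that, on average, $O(1)$ bits have two sockets at one output.

By Markov's inequality, for large $n$ there is a matching that satisfies \eqref{nearexp}, has at most $\sqrt n$ such bits, and has
\begin{equation*}
\E_\tau Z_1\le n^3,\qquad \E_\tau\sum_{\text{middle}}\sqrt{w(v)}\le1 .
\end{equation*}
Fix this matching.

\emph{The loss.} Call two bits adjacent if they have sockets at a common output. Each bit has at most $\Delta=(d+1)(d+2)$ neighbors. A connected set of $k$ bits is traced by a walk of length less than $2k$, so there are at most $n\Delta^{2k}$ such sets. The connected components of a near word are near, and $w$ is multiplicative over them. Therefore
\begin{equation*}
\sum_{v\text{ not far}}w(v)\le\prod_{\gamma}\bigl(1+w(\gamma)\bigr)\prod_{v\text{ middle}}\bigl(1+w(v)\bigr),
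\end{equation*}
where $\gamma$ ranges over the nonempty connected near words.

Fix $k_0\ge2$. Since $\log(1+w)\le2\sqrt w$, it follows that $\log Z_0\le F+F'$, where
\begin{align*}
F={}&-n+\sum_j\log(1+\tau_j)+\sum_i\log\bigl(1+w(\{i\})\bigr)\\
&+2\sum_{2\le|\gamma|\le k_0}\sqrt{w(\gamma)},\\
F'={}&2\sum_{|\gamma|>k_0}\sqrt{w(\gamma)}+2\sum_{v\text{ middle}}\sqrt{w(v)} .
\end{align*}
By \eqref{nearexp}, $\sum_{|\gamma|=k}\E\sqrt{w(\gamma)}\le n\theta^k$, where $\theta=\Delta^2B^{3d/4}$. For large $d$, $\theta\le1/2$ and $4\theta^2\le B^{1.4d}$. Hence $\E F'\le2^{1-k_0}n+2$. If row $i$ has weight $d_i$, then $\E\log(1+w(\{i\}))=\cE(d_i)$. By \eqref{room},
\begin{equation*}
\E F\le-n+mC+n\cE(\bar d)+nB^{1.4d}+o(n)\le o(n).
\end{equation*}
The sum $F$ has $O(n)$ terms of bounded variance, and each shares a variable $\tau_j$ with boundedly many others. So $\operatorname{Var}F=O(n)$ and $\E\max\{F,0\}=o(n)$. Finally, $Z\le(1+Z_1)\max\{1,Z_0\}$, which gives
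\begin{equation*}
\Lambda(G)=\E\log Z\le\log(1+n^3)+o(n)+2^{1-k_0}n .
\end{equation*}
Since $k_0$ is arbitrary, $\Lambda(G)=o(n)$. \hfill$\square$

\end{document}
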